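# One Division: The Limit of Semantics in Bayesian Network Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single d-separation test decides whether a potential built by variable elimination is a conditional of the joint distribution. We determine how far this result extends to other computations with probability tables. For programs that only multiply and marginalize, even with arbitrary reuse of potentials, we give a polynomial time test that is sound, complete and strongly complete. With one division, the problem is PSPACE-complete for every fixed domain size of at least two, even when the network is a Markov chain. For binary variables, it is $\mathrm{C_=P}$-complete when intermediate potentials are not reused and the division comes last. Finally, for every $d\ge 2$, we construct a potential on a chain that equals a marginal whenever the common domain size is at most $d$, and almost never does when it is larger. Thus, no criterion that ignores domain sizes can be sound and complete once division is allowed.

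## 1 Introduction

In [2], Butz, Yan and Madsen took up a question discussed by Koller and Friedman [10]: when is an intermediate potential of inference a probability of the network being queried? Their algorithm, *Semantics in Inference* (SI), answers it for variable elimination (VE). SI reads only the graph and the expression that built the potential. It runs in cubic time, however large the potential is, and it is sound, complete and strongly complete.

The intermediate potentials of VE are special in two ways. Each table is used once, and nothing is divided. Join tree propagation reuses its messages, while HUGIN propagation and arc reversal also divide [16]. One would therefore like a version of SI that accepts any sequence of table operations.

We show that reuse alone is harmless, and that division is not.

| Programs | Deciding semantics | Depends on domain sizes? |
|---|---|---|
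| No division, any reuse | polynomial time | no |
| One final division, no reuse | $\mathrm{C_=P}$-complete for binary variables | yes |
| One or more divisions, any reuse | PSPACE-complete for each domain size $d\ge2$ | yes |

Here reuse refers to intermediate potentials. The network's own tables may always be read repeatedly. All the lower bounds hold on a Markov chain, for the question of whether a potential on the root equals the root's prior. We also show that, under the randomized exponential time hypothesis, running the program on random numbers is optimal in the worst case, up to a constant factor in the exponent.

## 2 Inference

Let $B$ be a directed acyclic graph on a set $U$ of $n$ variables. Each $v\in U$ has a domain $\{0,\ldots,d_v-1\}$ with $d_v\ge2$, parents $P(v)$, and a *conditional probability table* (CPT) $p(v|P(v))$. The product of the CPTs is the joint distribution $p(U)$. We write $A^+(Y)$ for $Y$ together with its ancestors.

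CPTs are positive unless stated otherwise, so division is always defined. Their *parameters* are all entries except the last of each row. A polynomial identity that holds for positive CPTs holds for all real parameters. We may therefore test such an identity on any tables whose rows sum to one.

A *program* of length $s$ is a list of potentials $\psi_1,\ldots,\psi_s$. Each line is a CPT of $B$, or is obtained from earlier lines as
$$\psi_i\cdot\psi_j,\qquad \sum_v\psi_i,\qquad\text{or}\qquad \psi_i/\psi_j .$$
The output is $\psi=\psi_s$, and we assume that every line contributes to it. A *formula* is a program in which each line is used at most once. The same CPT may appear on several lines. Unfolding a program gives a formula, its *expanded form*, which may be exponentially longer.

For disjoint $X,Y\subseteq U$, write $\psi\equiv p(X|Y)$ if the two sides agree at every configuration of $U$, for all CPTs with the given domains. In the notation of [2], $\psi$ is then denoted $p_B(X|Y)$, and otherwise $\phi_B(X|Y)$. The *semantics problem* is to decide which case holds, given $B$, the domains, the program, $X$ and $Y$. The input size includes the number of CPT entries.

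The next lemma follows Meek's argument [13].

**Lemma 1.** *If $\psi\not\equiv p(X|Y)$, then outside a measure zero set of CPTs the two sides differ at every configuration.*

*Proof.* At some configuration, the difference is a nonzero rational function of the parameters. Permuting the values within each domain commutes with all the operations, so the same is true at every configuration. The zeros of a nonzero rational function have measure zero. ∎

Hence, a correct decision procedure is automatically strongly complete. As in [2], evidence on variables that are never marginalized only selects configurations. By Lemma 1 this does not affect the answer, so we omit evidence.

## 3 Understanding Semantics

We review what is known beyond VE.

Freni, Henckel and Weichwald [5] formalize the related task of verifying a proposed formula for an interventional distribution. Van der Zander, Bläser and Liśkiewicz [17] show that satisfiability in a probability logic with summation is complete for a succinct version of the existential theory of the reals. Ibeling, Icard and Mossé [7] obtain undecidability when free variables and unrestricted domains are allowed. These logics have addition, names for individual values, and Boolean connectives with which to constrain a distribution. A program has none of these. It cannot constrain its CPTs or even rename a variable, so those lower bounds do not carry over.

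Kissinger [9] proves that two sum-product diagrams agree on all finite matrices exactly when they are isomorphic. His proof uses domains that grow with the diagrams. Markström [12] gives non-isomorphic graphs whose partition functions agree in all models with two or three states, and conjectures that such pairs exist for any number of states. These examples are the closest precedent we know for Theorem 2.

Small domains do have identities of their own. For a single root $v$, consider
$$\psi(v)=p(v)\cdot\frac{\big(\sum_v p(v)^{-1}\big)^2\cdot\sum_v p(v)^2}{\sum_v p(v)^{-2}} .$$
If $v$ is binary, then $\psi(v)=p(v)$ for every prior. For the ternary prior $(\frac12,\frac14,\frac14)$, however, $\psi(v)=\frac{25}{24}\,p(v)$. We will show that identities tied to a domain size can encode arbitrary polynomial space computations.

## 4 Denoting Semantics without Division

Consider the expanded form of a program without division. Each occurrence of $\sum_v$ creates a *bound copy* of $v$, and every variable also has one *free copy*. In a leaf $p(v|P(v))$, each variable refers to the copy created by the nearest enclosing sum over it, or to its free copy if there is no such sum. The leaf *defines* its copy of $v$, and its other copies are *parents* of that copy. Thus, $\psi$ is the product of the leaves, summed over all bound copies.

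The program is *proper* if every bound copy and every free copy of a variable in $X$ is defined exactly once, and no other copy is defined. In that case the copies form a Bayesian network whose inputs are the undefined free copies, and $\psi$ is the distribution of $X$ given these inputs.

A copy is *relevant* if it is the free copy of a variable in $X$, or an ancestor of one. In a proper program, the irrelevant bound copies sum out to one.

**Algorithm 1.** Denote($\psi,X,Y$)

1. If the program is not proper, return $\phi_B(X|Y)$.
2. If some variable has two relevant defined copies, return $\phi_B(X|Y)$.
3. Let $W$ be the set of variables with a relevant defined copy.
4. Let $I$ be the set of variables with a relevant undefined copy.
5. If $I\subseteq Y$ and $W\cap A^+(Y)=\emptyset$, return $p_B(X|Y)$. Otherwise, return $\phi_B(X|Y)$.

For example, in the network $b\leftarrow a\rightarrow c$, the product of $\sum_a p(a)p(b|a)$ and $\sum_a p(a)p(c|a)$ is proper for $X=\{b,c\}$. It has two relevant copies of $a$, so it is denoted $\phi_B(b,c)$.

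**Theorem 1.** *For programs without division, Algorithm 1 runs in time $O(sn^2)$. For any domain sizes, it returns $p_B(X|Y)$ if and only if $\psi\equiv p(X|Y)$.*

*Proof. Time.* For each line and each $v$, count the leaves in the expanded form of that line that define the free copy of $v$, capping the count at two. These counts are computed line by line. The program is proper exactly when the count for $v$ is one in the operand of every $\sum_v$, and the counts at the output are one on $X$ and zero elsewhere.

A bound copy is named by the path, of length at most $s$, from the output to its sum. The counts lead from that sum, or from the output for a free copy, to the unique defining leaf. The path to the leaf then names the parents. Search backwards from $X$ in this way, stopping if Step 2 applies. At most $n+1$ defined copies are visited, each in time $O(sn)$.

*Soundness.* Suppose the program is proper and the condition in Step 5 holds. All parents of variables in $W$ lie in $W\cup Y$. Both $A^+(Y)$ and $W\cup A^+(Y)$ are therefore closed under parents, so $p(W|A^+(Y))$ is the product of the CPTs of $W$. This product involves $A^+(Y)$ only through $Y$. Hence,
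$$p(X|Y)=\sum_{W-X}\ \prod_{w\in W}p(w|P(w)).\tag{1}$$
If Step 2 is also passed, each variable has at most one relevant copy, and the right side of (1) is $\psi$.

*Completeness.* Suppose $\psi\equiv p(X|Y)$. We check Steps 1, 5 and 2, in that order.

First, let every row of the CPT of $v$ be the same distribution $\pi_v$. Let $f_v$ leaves define the free copy of $v$. Let $h_u$ leaves define the bound copy $u$, whose variable is $v(u)$. Then
$$\prod_{v\in U}\pi_v(v)^{f_v}\cdot\prod_u\sum_a\pi_{v(u)}(a)^{h_u}=\prod_{v\in X}\pi_v(v).$$
The sums are bounded away from zero and infinity. Letting one entry $\pi_v(v)$ tend to zero shows that $f_v$ is one for $v\in X$ and zero otherwise. The product of the sums is thus one. As all the $\pi_v$ tend to point masses, a sum tends to $d_{v(u)}\geq 2$ if $h_u=0$, and to one otherwise. So every $h_u\ge1$. Now every sum is at most one, with equality only if $h_u=1$. The program is proper.

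To *relay* along a directed path, give each variable after the first the deterministic CPT that sets it to the minimum of 1 and its predecessor on the path. The copies on a path belong to distinct variables, since $B$ is acyclic.

Relaying from an input $i\in I$ to $X$ shows that $\psi$ depends on the value of $i$. Since $i\notin X$, we get $i\in Y$. Relaying from a relevant defined copy of $w\in W$ to $X$ shows that $\psi$ depends on the CPT of $w$. Similarly, $p(Y)$ depends on the CPT of every variable in $A^+(Y)$. By permuting values, these dependencies on CPTs hold at every configuration. But $\psi\cdot p(Y)=p(X,Y)$ has degree at most one in the parameters of each CPT. Therefore $W\cap A^+(Y)=\emptyset$. The condition in Step 5 holds, and $\psi$ equals the right side of (1) as a polynomial.

Finally, suppose some variable has two relevant defined copies. Choose the last such variable $v$ in a topological ordering. As $I\cap W=\emptyset$, every later variable has at most one relevant copy. Take a path, possibly of length zero, from each of the two copies to a free copy in $X$. Make $v$ a fair coin on $\{0,1\}$.

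If the paths are disjoint, relay along both. Their endpoints are independent fair coins under $\psi$, but are equal under (1). Otherwise, let $u$ be their first common copy. Its two predecessors occur in one leaf, so they belong to different variables. Relay to these predecessors, make $u$ their sum modulo two, and relay from $u$ to $X$. The endpoint is a fair coin under $\psi$, but is zero under (1). Both cases are contradictions. ∎

Together with Lemma 1, Theorem 1 extends all four features of SI to every program without division.

## 5 Chain Structure

We now work in the Markov chain $v_0\to v_1\to\cdots\to v_k$, where $k\ge4$ and all variables have domain $D=\{0,\ldots,d-1\}$. Let $T_i$ be the matrix of $p(v_i|v_{i-1})$, with rows indexed by $v_{i-1}$. For $i<j$, the potential
$$L_{i,j}=p(v_j|v_i)=T_{i+1}\cdots T_j$$
has a formula of length $O(k)$ without division. Put $L=L_{1,k}$.

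A *net* is a bipartite multigraph without isolated nodes, whose sides are called *sources* and *sinks*. There are two kinds of sources, and each state of a source has a vector in $\mathbb R^D$.

- A *plain* source has states $u\in D$, with vectors $L_u=L(u,\cdot)$.
- A *paired* source has states $(i,j)\in D^2$, with vectors $L_{(i,j)}=\sum_uT_1(i,u)T_2(u,j)L_u$.

The *value* of a net $N$ is
$$Z(N)=\sum_\chi\ \prod_{\text{sinks }y}\ \sum_{z\in D}\ \prod_{\text{edges }xy}L_{\chi(x)}(z),$$
where $\chi$ ranges over the assignments of states to the sources.

A *piece* is a net that may also have numbered incoming half-edges at sinks and numbered outgoing half-edges at sources. Two pieces are *joined* by matching the outgoing half-edges of the first with the incoming half-edges of the second.

A net uses the same matrix $L$ on every edge, whereas a program cannot rename variables. We overcome this by cutting different edges at different places in the chain.

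**Lemma 2.** *Let $k\ge4m+3$.*

*(a) The value of a net with $m$ edges has a formula without division, constructible in time polynomial in $k$.*

*(b) Let $N$ be formed by joining a first piece, $2^t$ copies of a middle piece, and a last piece. Suppose these three pieces have $m$ edges and half-edges in total. Then $Z(N)$ has a program without division, constructible in time polynomial in $k$ and $t$.*

*Neither construction depends on $d$.*

*Proof.* (a) Give the edges distinct positions $c(e)\in\{3,\ldots,k-1\}$. To a plain source, a paired source and a sink, assign respectively the potentials
$$\sum_{v_1}\prod_eL_{1,c(e)},\qquad \sum_{v_0,v_2}\prod_e\Big(\sum_{v_1}p(v_1|v_0)\,p(v_2|v_1)\,L_{1,c(e)}\Big),\qquad \sum_{v_k}\prod_eL_{c(e),k},$$
where $e$ ranges over the incident edges. Each is a potential on the variables $v_{c(e)}$ only. Multiply all of them, and sum out every $v_{c(e)}$. That variable occurs just at the two ends of $e$, and summing it out forms the matrix product $L_{1,c(e)}L_{c(e),k}=L$. The result is $Z(N)$.

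(b) Suppose $r$ edges join consecutive pieces. Reserve $3r$ distinct positions $o_j<g_j<i_j$, for $1\le j\le r$. Call the corresponding sets of variables $V_{\rm out}$, $V_{\rm mid}$ and $V_{\rm in}$. In each piece, give the $j$th outgoing half-edge position $o_j$, the $j$th incoming half-edge position $i_j$, and the internal edges distinct unreserved positions. Proceed as in (a), summing only over the internal edges.

Given the potentials $\tau,\tau'$ of two consecutive pieces, compute
$$\tau*\tau'=\sum_{V_{\rm mid}}\Big(\sum_{V_{\rm out}}\tau\prod_jL_{o_j,g_j}\Big)\cdot\Big(\sum_{V_{\rm in}}\tau'\prod_jL_{g_j,i_j}\Big).$$
Each joined edge now carries $L_{1,o_j}L_{o_j,g_j}L_{g_j,i_j}L_{i_j,k}=L$. The remaining half-edges keep their positions. Thus, $\tau*\tau'$ represents the joined piece in the same format. Apply $\tau\mapsto\tau*\tau$ to the middle piece $t$ times, and then join the first and last pieces. ∎

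Next, we make two nets cancel on unwanted assignments, whatever the CPTs are. The device is the parity gadget of Cai, Fürer and Immerman [3].

Start with a set of *data* sources. A *test* is an ordered pair $(b^0,b^1)$ of non-empty lists of data sources. Given $\ell$ tests that together mention every data source, define nets $N^0$ and $N^1$ as follows.

- Add plain sources $a_j^0,a_j^1$, for $0\le j\le\ell$.
- For the $j$th test $(b^0,b^1)$, add one sink for each $(\alpha,\beta,\gamma)\in\{0,1\}^3$ with even sum. Join it to $a_{j-1}^\alpha$, to every entry of $b^\beta$, and to $a_j^\gamma$.
- Add a sink joined by two edges to $a_0^1$.
- In $N^\varepsilon$, add a sink joined by two edges to $a_\ell^\varepsilon$.

Fix states $\chi$ for the data sources. The vector of a list is the pointwise product of the vectors of its entries. A test whose lists have vectors $f^0,f^1$ contributes the matrix
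$$M(a,c)=\prod_{\alpha+\beta+\gamma\text{ even}}\ \sum_zL(a^\alpha,z)\,f^\beta(z)\,L(c^\gamma,z),$$
indexed by $a=(a^0,a^1)$ and $c=(c^0,c^1)$ in $D^2$. Put
$$\omega(u)=\sum_zL(u,z)^2,\qquad\eta(a)=\omega(a^1),\qquad\delta(a)=\omega(a^1)-\omega(a^0).$$
Writing $M_j^\chi$ for the matrix of the $j$th test, we obtain
$$Z(N^1)-Z(N^0)=\sum_\chi\eta^{\mathsf T}M_1^\chi\cdots M_\ell^\chi\,\delta.\tag{2}$$

Let $\bar a=(a^1,a^0)$, and call a vector *antisymmetric* if its entries at $a$ and $\bar a$ are always opposite. The vector $\delta$ is antisymmetric, and pairing $a$ with $\bar a$ gives $\eta^{\mathsf T}\delta=\frac12\|\delta\|^2$.

Let $L^*$ be the $d\times d$ matrix whose row with index 1 is $(\frac13,\frac23,0,\ldots,0)$ and whose other rows are $(\frac12,\frac12,0,\ldots,0)$. A vector $\mu\cdot(1,\rho,0,\ldots,0)$ with $\mu>0$ has *scale* $\mu$ and *slope* $\rho$.

**Lemma 3.** *(a) For all CPTs, $M$ maps antisymmetric vectors to antisymmetric vectors. Exchanging $f^0$ and $f^1$ negates this action. In particular, the action is zero if $f^0=f^1$.*

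*(b) Suppose $L=L^*$, and $f^\beta$ has scale $\mu_\beta$ and slope $\rho_\beta\ge1$. Then $\delta\ne0$ and $M\delta=\kappa\delta$, where $\kappa\neq0$ if and only if $\rho_0\ne\rho_1$.*

*Proof.* (a) Flipping two of $\alpha,\beta,\gamma$ permutes the even triples. Flipping $\alpha,\gamma$ gives $M(\bar a,\bar c)=M(a,c)$, which proves the first claim. Flipping $\beta,\gamma$ shows that exchanging $f^0$ and $f^1$ replaces $M(a,c)$ by $M(a,\bar c)$, which proves the second.

(b) Here $\delta(a)=\pm\frac1{18}$ when exactly one coordinate of $a$ equals 1, and $\delta(a)=0$ otherwise. The vector $M\delta$ is antisymmetric and depends only on which coordinates equal 1. It is therefore a multiple $\kappa\delta$. Evaluating at $a=(0,1)$ gives
$$\kappa=(d-1)\big[M((0,1),(0,1))-M((0,1),(1,0))\big].$$
The first entry is $6^{-4}\mu_0^2\mu_1^2(1+\rho_0)(1+4\rho_0)(1+2\rho_1)^2$. The second is the same with $\rho_0$ and $\rho_1$ exchanged. Since $(1+\rho)(1+4\rho)=(1+2\rho)^2+\rho$,
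$$\kappa=(d-1)\,6^{-4}\mu_0^2\mu_1^2\,(\rho_0-\rho_1)(1-4\rho_0\rho_1).$$
The last factor is negative. ∎

Let $H$ be a non-empty graph without isolated vertices. Its *colouring nets* have a paired data source for each vertex. For each edge $xy$, they contain the test $((x),(y))$ twice. The resulting product of differences plays the role of the squared graph polynomial [1].

**Lemma 4.** *The two colouring nets of $H$ have equal values for all CPTs if and only if $H$ has no proper colouring with $d^2$ colours.*

*Proof.* An assignment $\chi$ colours $H$ with the elements of $D^2$. By Lemma 3(a), an improper colouring contributes zero to (2), for all CPTs. This proves one direction.

For the other, consider the $d^2$ ratios
$$R(i,j)=\frac{T_1(i,1)T_2(1,j)}{\sum_{u\ne1}T_1(i,u)T_2(u,j)} .$$
No two are identical as functions of the CPTs. Indeed, $R(i,j)$ can tend to zero while $R(i',j')$ does not: let $T_1(i,1)\to0$ if $i\ne i'$, and let $T_2(1,j)\to0$ if $j\ne j'$. We can thus choose positive CPTs $T_1,T_2$ for which the ratios are distinct and $T_2$ is invertible.

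Set $T_3=T_2^{-1}L^*$, and let $T_4,\ldots,T_k$ be identity matrices. All rows sum to one, so this is a legitimate point at which to test a polynomial identity. At this point $L=L^*$, and $L_{(i,j)}$ has slope $(3+4R(i,j))/(3+2R(i,j))$. These slopes are distinct and exceed one. By Lemma 3(b), every proper colouring contributes
$$\tfrac12\|\delta\|^2\prod_{xy\in H}\kappa_{xy}^2>0$$
to (2). If a proper colouring exists, then (2) is not the zero polynomial. ∎

## 6 Theoretical Limits

We present four limits on extending SI. All of them use the potential
$$\psi(v_0)=\frac{p(v_0)\cdot Z(N^1)}{Z(N^0)}.\tag{3}$$
By Lemma 2, its only division is the last step. It satisfies $\psi\equiv p(v_0)$ exactly when the two nets have equal values for all CPTs.

**Theorem 2.** *For every $d\ge2$, there are a chain and a formula with one final division, both of size polynomial in $d$, with the following property. Suppose all variables have $e\geq2$ values. If $e\le d$, then $\psi=p(v_0)$ for all CPTs. If $e>d$, then $\psi\ne p(v_0)$ outside a measure zero set of CPTs.*

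*Proof.* Use (3) with the colouring nets of the complete graph on $d^2+1$ vertices. The formula of Lemma 2(a) does not depend on $e$. The graph has a proper colouring with $e^2$ colours exactly when $e>d$. Apply Lemmas 4 and 1. ∎

Theorem 2 needs no complexity assumption. Any method that, like SI, reads only the graph and the expression is either unsound at domain size $d+1$ or incomplete at domain size $d$.

We next allow the method to know the domain sizes. Recall that a GapP function is a difference of two #P functions. The class $\mathrm{C_=P}$ consists of the zero sets of GapP functions, and it contains coNP. Deciding whether a Boolean circuit accepts exactly half of its inputs is $\mathrm{C_=P}$-complete. GapP is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many factors [4,18].

**Theorem 3.** *For binary variables and formulas whose only division is the last step, the semantics problem is $\mathrm{C_=P}$-complete. It remains so on chains.*

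*Proof.* Let $\psi=F/G$. At any fixed configuration,
$$\Delta=F\cdot p(Y)-G\cdot p(X,Y)$$
is a polynomial of degree at most $s+n$ in the parameters. By Lemma 1, we must decide whether $\Delta$ is the zero polynomial. This holds exactly when the sum of $\Delta^2$, over all points with coordinates in $\{0,\ldots,s+n\}$, is zero. A formula without division is a sum, over the values of its bound copies, of a product of CPT entries. The closure properties above therefore place the problem in $\mathrm{C_=P}$.

For hardness, take a circuit of NAND gates in which every input is used, with output gate $o$. Create a plain data source for each input and each gate, a slack source for each gate, and three further plain sources $\mathsf t,\mathsf f,o'$. The slack sources are also plain. Use these tests:

- $((\mathsf f),(\mathsf t))$ and $((o'),(o))$, once each.
- For each gate $z=\mathrm{NAND}(x,y)$ with slack $u$, and each $j\in\{0,1,2,4,5\}$, two copies of the test comparing $(x,y,z,z,u)$ with the list of $j$ entries $\mathsf t$ and $5-j$ entries $\mathsf f$.

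Call a source *true* if it has the same state as $\mathsf t$. By Lemma 3(a), a term of (2) vanishes unless $\mathsf f$ differs from $\mathsf t$, $o'$ differs from $o$, and the truth values satisfy $x+y+2z+u=3$ at every gate. This equation has a solution $u\in\{0,1\}$ exactly when $z=\mathrm{NAND}(x,y)$, and the solution is unique. The remaining terms thus correspond to a state of $\mathsf t$ together with an input to the circuit.

For $d=2$, the antisymmetric vectors form a line. Hence, for all CPTs, each test acts on them as a scalar $\kappa(f^0,f^1)$, which is a polynomial in the parameters. The vector of a list depends only on the multiset of its states. So the gate tests together contribute a square $Q_i^2$ that depends on the state $i$ of $\mathsf t$, but not on the input. By Lemma 3(a), the first two tests contribute $\kappa(L_0,L_1)^2$ if $o$ is true, and its negative otherwise. Therefore,
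$$Z(N^1)-Z(N^0)=\tfrac12\|\delta\|^2\,\kappa(L_0,L_1)^2\,(Q_0^2+Q_1^2)\cdot(\#\text{accepted}-\#\text{rejected}).$$

At $L=L^*$, a list with $j$ entries in state 1 has slope $2^j$. By Lemma 3(b), the first factors are then positive. Thus, the potential (3) satisfies $\psi\equiv p(v_0)$ exactly when the circuit accepts half of its inputs. Lemma 2(a) constructs the formula in polynomial time. ∎

Reuse makes the problem harder still.

**Theorem 4.** *Fix $d\ge2$, and let all variables have $d$ values. The semantics problem for programs is PSPACE-complete. It remains so on chains, for programs whose only division is the last step.*

*Proof. Membership.* Extend the program to compute $\psi/p(X|Y)$. Represent every entry of every line by a numerator and a denominator, using the usual rules for fractions without cancellation. These are integer polynomials in the parameters, and they are positive on positive CPTs. Let $\Delta$ be the numerator minus the denominator at one configuration of the output. By Lemma 1, we must decide whether $\Delta=0$.

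One step multiplies the largest degree by at most $d$. If $b$ bounds the base-two logarithm of the sum of absolute coefficients of each polynomial so far, then $db+\log_2 d$ is such a bound after the next step. Both quantities are therefore at most exponential in the input size.

If $\Delta\ne0$, it is nonzero at an integer point whose coordinates have polynomially many bits. Its value there has at most exponentially many bits, so some prime with polynomially many bits does not divide it. Enumerate all such points and primes. Each modular evaluation is a depth-first recursion through the program, which takes polynomial space.

*Hardness.* We use a succinct colouring problem of the kind studied in [11,14], and include the reduction. Take a deterministic polynomial space machine for a PSPACE-complete language, in which a rejecting configuration repeats forever. On a given input, encode configurations by $t$ bits, with $t$ polynomial in the input length.

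There is a 3-CNF $\theta(x,x',y)$ of polynomial size such that, for a configuration $x$, it is satisfiable in $y$ exactly when $x$ is not accepting and $x'$ is its successor. The machine rejects if and only if
$$\bigwedge_{j=1}^{2^t+1}\theta(x_{j-1},x_j,y_j)\tag{4}$$
is satisfiable with $x_0$ the initial configuration.

Recall the standard reduction to 3-colouring [6]. A triangle names the colours true, false and neutral. The two literals of each variable are joined to each other and to neutral. Each clause has a gadget of constant size, attached to its literals and to the triangle, which can be coloured exactly when some literal is true.

Put $q=d^2$, and build a graph $H$ with layers $0,\ldots,2^t+1$.

- Each layer has a $q$-clique, whose first three vertices serve as its triangle. All vertices of the layer outside the clique are joined to the other $q-3$ clique vertices.
- The $i$th clique vertex is joined to every clique vertex of the next layer except the $i$th. This forces all the cliques to be coloured alike.
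- Layer 0 contains the literals of $x_0$. Those that hold in the initial configuration are joined to false.
- Layer $j\ge1$ contains the literals of $x_j$ and $y_j$, and the clause gadgets of the $j$th conjunct of (4).

Then $H$ has no proper $q$-colouring if and only if the machine accepts.

Assign each edge of $H$ to the latest layer containing one of its ends. Form the colouring nets, listing the tests layer by layer and in the same order within every layer $j\ge1$. Let piece $j$ consist of the data sources of layer $j$, together with the four sinks and the sources $a_i^0,a_i^1$ of each test $i$ of that layer. The sources $a_0^0,a_0^1$ and the initial sink go in the first piece, and the final sink goes in the last.

Every edge between pieces runs from a source of one piece to a sink of the next. Pieces $1,\ldots,2^t$ are identical, and all pieces have polynomial size. Lemma 2(b) therefore constructs a program for (3) in polynomial time. By Lemma 4, $\psi\equiv p(v_0)$ exactly when the machine accepts. ∎

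Unless P = PSPACE, then, no extension of SI to all programs keeps its four features, even on binary Markov chains. Unless NP = PSPACE, neither of the labels $p_B$ and $\phi_B$ always has a short certificate that can be checked in polynomial time.

Our last result locates the running time. The randomized exponential time hypothesis states that 3-SAT has no bounded-error algorithm subexponential in the number of variables. It implies that 3-colourability of graphs with $m$ edges has no such algorithm with time $2^{o(m)}$ [8].

**Theorem 5.** *Fix a common domain size $d\ge2$. The semantics problem has a bounded-error algorithm with time $d^n$ times a polynomial in the input size. Under the randomized exponential time hypothesis, $d^n$ cannot be replaced by $2^{o(n)}$, even for formulas on chains with one final division.*

*Proof.* Take $\Delta$ from the proof of Theorem 4. Choose a random integer point and a random prime, each with a sufficiently large polynomial number of bits. By the bounds in that proof, a nonzero $\Delta$ has a nonzero residue with probability at least $2/3$ [15]. Compute the residue line by line, storing at most $d^n$ numerators and denominators per line.

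For the lower bound, take a graph with $m$ edges and no isolated vertices. Add a clique of $d^2-3$ vertices joined to all the others. The new graph has $O(m)$ edges, and is $d^2$-colourable exactly when the original is 3-colourable. Lemmas 2(a) and 4 turn it into a formula (3) of polynomial length on a chain with $n=O(m)$ variables. ∎

## 7 Conclusion

The guarantees of SI extend from VE to every program that multiplies and marginalizes. They do not survive one unrestricted division. Semantics then depends on the domain sizes, and the main result (Theorem 4) shows that deciding it is PSPACE-complete even on binary Markov chains.

These bounds concern methods that must label arbitrary programs. The hard programs build large potentials, and a particular algorithm, such as arc reversal, may have potentials whose meaning is known by design. We leave open the complexity of the case in which the only division is a final normalization $\psi/\sum_X\psi$.
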